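# Neurons per Unit of Rank: A Sharp Threshold for Model Preserving Compression of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

If every layer of a spectrally normalized network has activations close to rank $r$, truncating the layers with the SVD costs at most the sum of the discarded squared singular values. The SVD, however, removes no neurons. Interpolative decompositions do, but each one can amplify the error it inherits from earlier layers. We determine how many neurons they must keep to reconstruct every layer within a constant factor of the SVD bound at every depth. For fully connected ReLU networks the critical width is $(3-\sqrt2)\,r\approx1.586\,r$. Above it, a simple label-free algorithm attains the SVD bound up to a constant that depends on neither depth nor original width. Below it, there are networks on which every choice of neurons and interpolation matrices loses a factor exponential in the depth. For activations with slopes in $[a,1]$, where $-1\le a\le0$, the critical width is $(3-a-\sqrt{2-2a})\,r$. Any width above $2r$ suffices for all Lipschitz layers, including convolutions.

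## 1 Introduction

Chee, Renz, Damle and De Sa [1] compress a network by computing an interpolative decomposition (ID) of each layer's activations. They keep the selected neurons and fuse the interpolation matrix into the next layer. The SVD would be more accurate, but its singular vectors cannot be moved back through the activation function. Their guarantee covers one hidden layer, while their algorithm is used on deep networks. This suggests a question: *in a deep network, how many neurons does the ID need to do the work of $r$ singular vectors?*

For one layer, $(1+\epsilon)r$ neurons give a constant factor [4]. With many layers there is a new difficulty. An SVD truncation is an orthogonal projection, so it never enlarges an inherited error. An ID is oblique. If it reproduces the all-ones vector from $k$ of $m$ coordinates, its norm is at least $\sqrt{m/k}$. Composing one-layer guarantees therefore gives a bound exponential in the depth.

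We show that this growth is avoidable above a critical width and unavoidable below it. The critical width depends on the activation function. The key contributions are:

**A depth-independent guarantee.** With more than $(3-\sqrt2)r+1$ neurons per layer, the squared errors of a pruned ReLU network merely add across layers (Theorem 4.3). More than $2r$ neurons or channels suffice for arbitrary Lipschitz layers (Theorem 5.1).

**A matching lower bound.** At any smaller ratio of width to rank, the worst-case error grows exponentially with depth. This holds even if all index sets and interpolation matrices are optimized jointly (Theorem 4.4).

**The dependence on the activation.** Both results hold for activations with slopes in $[a,1]$. The critical ratio rises from $3-\sqrt2$ for monotone activations to $2$ for all 1-Lipschitz ones.

## 2 Related Work

Volume sampling [2, 3] selects $k$ columns whose expected squared error is within a factor $(k+1)/(k-r+1)$ of the best rank-$r$ error [4]. Its connection with ridge regression is known, for example from [5], and our Lemma 3.2 is a fixed-size form of it. The stability of one interpolation step under noise is studied in [6, 7]. We need the inherited error to appear with coefficient exactly one, since any larger constant compounds.

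Our algorithm combines existing ingredients. Mariet and Sra [8] select neurons with a determinantal process. Fitting the original activations from those of the partly compressed network is the asymmetric reconstruction of Zhang et al. [9]. El Halabi et al. [10] analyze it for greedy pruning in terms of a submodularity ratio.

The closest guarantee for deep networks is that of Suzuki et al. [11]. It keeps order $N\log N$ neurons in a layer with $N$ degrees of freedom, and its error bound multiplies one factor per layer. Other guarantees concern low-rank weights and covariances [12], low-rank recovery [13], wide networks [14], or analytic activations on low-dimensional inputs [15]. To our knowledge, none matches the SVD bound uniformly in depth at width $O(r)$, and no threshold was known.

We use the averagedness of activation functions, as in Combettes and Pesquet [16]. Our lower bound also uses projections onto slowly rotating half-planes. Murari, Furuya and Schönlieb [17] use this device to approximate $|x|$ with norm-one ReLU networks; see also [18].

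## 3 Interpolative decompositions of perturbed matrices

After the first layer, we must approximate the original activations $A$ using columns of a different matrix $B$, the activations that the pruned network can compute. Let $\tau_r(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $r$. Let $S_k$ be the $k$-th elementary symmetric polynomial.

**Definition 3.1 (Volume sampling).** Let $k\ge2$, and let $B\in\mathbb R^{n\times m}$ have squared singular values $\mu_1\ge\dots\ge\mu_m\ge0$. If $\operatorname{rank}B>k$, draw a $k$-subset $\mathcal I\subset[m]$ with probability proportional to $\det(B_{:,\mathcal I}^\top B_{:,\mathcal I})$, and set $\lambda=S_k(\mu)/S_{k-1}(\mu)$. Otherwise let $\mathcal I$ index a column basis, and set $\lambda=0$.

This distribution can be sampled in polynomial time [3]. Write $C_{\mathcal I}=B_{:,\mathcal I}B_{:,\mathcal I}^{+}$ for the projector onto the selected columns.

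**Lemma 3.2.** For all matrices $A$ and $X$ of compatible sizes,
$$\mathbb E\|A-C_{\mathcal I}A\|_F^2\le\|A-BX\|_F^2+\lambda\|X\|_F^2.$$
If $\lambda>0$, then $(k-r)\lambda\le\tau_r(B)^2$ for every $r$, and $k-1\le\sum_i\mu_i/(\mu_i+\lambda)$.

Now let $A$ have the same size as $B$. Let $\Pi$ be an orthogonal projector of rank at most $r$ with $\|A-A\Pi\|_F=\tau_r(A)$. We use the interpolation matrix $T=B_{:,\mathcal I}^+A\Pi$.

**Lemma 3.3 (Perturbed ID).** We have
$$\mathbb E\|A-B_{:,\mathcal I}T\|_F^2\le\|(B-A)\Pi\|_F^2+\tau_r(A)^2+r\lambda.\tag{1}$$
If $k>2r$, then
$$\mathbb E\|A-B_{:,\mathcal I}T\|_F^2\le\|B-A\|_F^2+\frac{k-r}{k-2r}\,\tau_r(A)^2.\tag{2}$$

**Remarks 3.4.** The part of the perturbation inside the range of $\Pi$ passes through at most unchanged. The part outside is discarded, but it leaks back through $\lambda$ with gain at most $r/(k-r)$. This gain drops below one at $k=2r$.

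## 4 Pruning deep networks with interpolative decompositions

Consider a network $h_0(x)=x$, $h_\ell=\phi_\ell(h_{\ell-1})$ for $\ell=1,\dots,L$. Layer $\ell$ has $m_\ell$ neurons, and $\phi_\ell(z)=g_\ell(W_\ell^\top z+b_\ell)$ with $g_\ell$ acting coordinatewise.

**Definition 4.1.** For $a\in[-1,0]$, the network has *type $a$* if $\|W_\ell\|_2\le1$ for all $\ell$ and every neuron's activation function has all its difference quotients in $[a,1]$.

Type $0$ covers ReLU, tanh and the sigmoid. Type $-1$ covers all 1-Lipschitz activations.

The unlabeled data are points $x_1,\dots,x_n$ with probabilities $p_1,\dots,p_n$. The activation matrix $A_\ell\in\mathbb R^{n\times m_\ell}$ has rows $\sqrt{p_i}\,h_\ell(x_i)^\top$.

**Definition 4.2.** A *pruning of width $k$* consists of sets $\mathcal I_\ell\subset[m_\ell]$ with $|\mathcal I_\ell|\le k$ and arbitrary matrices $T_\ell\in\mathbb R^{|\mathcal I_\ell|\times m_\ell}$. It computes
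$$\tilde h_0=x,\qquad\hat h_\ell=\phi_\ell(\tilde h_{\ell-1}),\qquad\tilde h_\ell=T_\ell^\top(\hat h_\ell)_{\mathcal I_\ell}.$$
Its error at layer $\ell$ is $\mathcal E_\ell=\sum_ip_i\|\tilde h_\ell(x_i)-h_\ell(x_i)\|^2$.

As in [1], this is a network of width $k$ with weights $T_{\ell-1}(W_\ell)_{:,\mathcal I_\ell}$. Equivalently, $\tilde h_\ell=P_\ell\hat h_\ell$, where $P_\ell$ is any square matrix with at most $k$ nonzero columns.

Our benchmark replaces $P_\ell$ by the rank-$r$ SVD projector $\Pi_\ell$ of $A_\ell$. By Pythagoras, this gives $\mathcal E_\ell\le\sum_{j\le\ell}\tau_r(A_j)^2$. It also evaluates all $m_\ell$ neurons.

> **Algorithm 1.** For $\ell=1,\dots,L$:
> 1. Using the layers already pruned, form $B_\ell$ with rows $\sqrt{p_i}\,\hat h_\ell(x_i)^\top$.
> 2. Draw $\mathcal I_\ell$ by volume sampling from $B_\ell$.
> 3. Set $T_\ell=(B_\ell)_{:,\mathcal I_\ell}^{+}A_\ell\Pi_\ell$.

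Unlike the first algorithm of [1], this one selects and fits using the activations of the partly pruned network. We defer all proofs to the appendix.

### 4.1 A depth-independent bound for the pruned network

Define
$$c^*(a)=3-a-\sqrt{2-2a},\qquad\text{so that}\qquad c^*(0)=3-\sqrt2,\quad c^*(-1)=2.$$

**Theorem 4.3 (Above the threshold).** Consider a network of type $a$, any data, and integers $r\ge1$ and $k$ with $\Delta=k-1-c^*(a)\,r>0$. For every $\ell$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal E_\ell\le\Big(1+\frac{4r}{\Delta}\Big)\sum_{j\le\ell}\tau_r(A_j)^2.$$
Some pruning of width $k$ satisfies these bounds for all $\ell$ simultaneously, without the expectation.

The improvement over $2r$ has the following source. The error entering a layer is essentially of rank $r$, and the $k-r$ spare neurons can partly cancel an error of low rank. The activation function can spread this error over many directions, but a monotone activation must shrink the error to do so. The number $3-\sqrt2$ is where these effects balance.

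### 4.2 A matching lower bound

**Theorem 4.4 (Below the threshold).** Let $a\in[-1,0]$ and $1\le c<c^*(a)$. For every sufficiently large $r$ there are $c_0>0$ and $\rho>1$ with the following property. For every $L$, there are a depth-$L$ network of type $a$ and finite data on which every pruning of width at most $cr$ satisfies
$$\max_\ell\mathcal E_\ell\ \ge\ c_0\,\rho^L\sum_{\ell\le L}\tau_r(A_\ell)^2\ >\ 0.$$
For $a=0$, every activation function in the network is the ReLU.

Together, the two theorems show that $c^*(a)$ is the critical ratio of width to rank.

The lower bound rests on two lemmas. The first gives a layer in which a particular random error is amplified by every ID. View $\mathbb R^d\otimes\mathbb R^q$ as $q$ blocks of $d$ neurons. For a subspace $\mathsf F\subset\mathbb R^d$, write
$$[\mathsf F]=\mathbb R^d\otimes\mathbf 1+\mathsf F\otimes\mathbb R^q,\qquad\dim[\mathsf F]=d+(q-1)\dim\mathsf F.$$
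Let $D_j$ multiply block $j$ by $a$ and fix the other blocks.

**Lemma 4.5 (An amplifying layer).** Let $a$ and $c$ be as in Theorem 4.4. There are integers $s$ and $d>c(s+5)$, and subspaces $\mathsf V,\mathsf U\subset\mathbb R^d$ with $\dim\mathsf U\le\dim\mathsf V=s$, such that the following holds. For each $q\ge2$ there are $\gamma>1$ and a finitely supported random pair $(u,j)$, with $u$ a unit vector in $[\mathsf U]$, such that:

1. The possible values of $D_ju$, together with $[\mathsf V]$, span $\mathbb R^{dq}$.
2. If $P$ fixes $[\mathsf V]$ pointwise and has at most $c(s+5)q$ nonzero columns, then $\mathbb E\|\Pi_0PD_ju\|^2\ge\gamma$. Here $\Pi_0$ is the orthogonal projector onto $[\mathsf V]$.

To repeat this amplification, we must bring the error back to the required shape, although the pruning determines what the error is. The second lemma does so with almost no loss.

**Lemma 4.6 (Steering).** Let $N\ge2$, let $v_0,v\in\mathbb R^N$ be unit vectors, and let $\epsilon>0$. There is a finite composition $\Phi$ of projections onto half-spaces through the origin such that, for all $y$,
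$$\Phi(y)=t(y)\,v,\qquad(1-\epsilon)\,\|y-\langle y,v_0\rangle v_0\|\le t(y)\le\|y\|.$$

Each projection is one ReLU layer. We give these layers activations of full rank, so an accurate pruning cannot alter them.

## 5 Convolutional and general Lipschitz layers

For a convolution layer we follow [1] and reshape the output so that the columns of $A_\ell$ and $B_\ell$ are channels. Algorithm 1 is unchanged. The next result needs no structure beyond a Lipschitz constant, so it also covers pooling.

**Theorem 5.1.** Suppose each $\phi_\ell$ is $\Lambda_\ell$-Lipschitz in the Euclidean norm. Run Algorithm 1 with ranks $r_\ell\ge1$ and widths $k_\ell>2r_\ell$. Then
$$\mathbb E\,\mathcal E_L\le\sum_{\ell=1}^L\Big(\prod_{j>\ell}\Lambda_j^2\Big)\frac{k_\ell-r_\ell}{k_\ell-2r_\ell}\,\tau_{r_\ell}(A_\ell)^2.$$

**Remarks 5.2.** The Lipschitz constants are those of the original network, and they enter the SVD bound in the same way. No norm of an interpolation matrix appears. Keeping $3r_\ell$ channels comes within a factor $2$ of the SVD bound at any depth. By Theorem 4.4 with $a=-1$, the condition $k_\ell>2r_\ell$ cannot be replaced by a smaller ratio.

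## 6 Evaluating compression beyond accuracy

The *model correlation* of [1] is the probability that two models make the same prediction. Suppose the logits are $U^\top h_L$ with $\|U\|_2\le1$. Changing a decision that has margin at least $\delta$ requires a logit error of norm at least $\delta/\sqrt2$. By Markov's inequality, the model correlation on the data is at least
$$1-\Pr(\text{margin}<\delta)-2\mathcal E_L/\delta^2.$$
Theorems 4.3 and 5.1 therefore control per-example decisions through the singular values of the original activations, without fine tuning.

## 7 Limitations and future work

Our results are theoretical, and we do not study how many samples are needed for the bounds to transfer to unseen data. The lower bound concerns prunings that reconstruct every hidden layer, as an ID is meant to do. It does not rule out a retrained network that matches only the output. Its networks are artificial, its rate $\rho$ is close to one, and for $a<0$ it mixes ReLU with one other piecewise linear activation. We leave open the behavior exactly at the threshold and the critical ratio for ReLU convolutions of a given kernel size.

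# Appendix

## A Notation

The identity matrix is $\mathrm{Id}$, the coordinate vectors are $e_i$, and $\mathbf 1$ is an all-ones vector. Throughout, $\theta=(1-a)/2\in[1/2,1]$, so that
$$c^*=c^*(a)=1+\theta+(1-\sqrt\theta)^2.$$

We use three standard facts; for the last two see [19].

- For nonnegative variables, $S_k/S_{k-1}$ is nonincreasing in $k$ (Newton's inequalities).
- A $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Pr(f\le\mathbb Ef-t)\le e^{-t^2/2\Lambda^2}$.
- A standard Gaussian $d\times s$ matrix has smallest singular value at least $\sqrt d-\sqrt s-t$ with probability at least $1-2e^{-t^2/2}$.

## B Proofs

### B.1 Proof of Lemma 3.2

If $\lambda=0$, then $C_{\mathcal I}$ projects onto the range of $B$ and the claim is immediate. Suppose $\operatorname{rank}B>k$. Let $\mu_{-i}$ omit the $i$-th entry of $\mu$, and put
$$\pi_i=\frac{\mu_iS_{k-1}(\mu_{-i})}{S_k(\mu)},\qquad\pi_i'=\frac{\mu_iS_{k-2}(\mu_{-i})}{S_{k-1}(\mu)}.$$
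These sum to $k$ and $k-1$ respectively. Since $\pi_i\le\min(1,\mu_i/\lambda)$, we get $k\le r+\tau_r(B)^2/\lambda$.

The identity $S_k(\mu)=S_k(\mu_{-i})+\mu_iS_{k-1}(\mu_{-i})$ shows that $\lambda$ is a mediant of
$$\lambda_i^-=\frac{S_k(\mu_{-i})}{S_{k-1}(\mu_{-i})}\ \le\ \lambda_i^+=\frac{S_{k-1}(\mu_{-i})}{S_{k-2}(\mu_{-i})}.$$
It also gives $\pi_i=\mu_i/(\mu_i+\lambda_i^-)$ and $\pi_i'=\mu_i/(\mu_i+\lambda_i^+)$. Hence
$$\pi_i'\le\frac{\mu_i}{\mu_i+\lambda}\le\pi_i.$$
Summing the left inequality proves the last claim of the lemma.

For $y\in\mathbb R^n$, the principal minor of $B^\top B+B^\top yy^\top B$ indexed by $\mathcal I$ equals $\det(B_{:,\mathcal I}^\top B_{:,\mathcal I})(1+y^\top C_{\mathcal I}y)$. The sum of the principal $k$-minors is invariant under orthogonal conjugation. In the right singular basis of $B$ it equals
$$S_k(\mu)+\sum_i\mu_i\langle u_i,y\rangle^2S_{k-1}(\mu_{-i}),$$
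where the $u_i$ are the left singular vectors. Thus $\mathbb E\,y^\top C_{\mathcal I}y=\sum_i\pi_i\langle u_i,y\rangle^2$, and
$$\mathbb E\|y-C_{\mathcal I}y\|^2\le\lambda\,y^\top(BB^\top+\lambda\,\mathrm{Id})^{-1}y=\min_z\big(\|y-Bz\|^2+\lambda\|z\|^2\big).$$
Sum over the columns $y$ of $A$. ∎

### B.2 Proofs of Lemma 3.3 and Theorem 5.1

We have the orthogonal decomposition
$$A-B_{:,\mathcal I}T=(\mathrm{Id}-C_{\mathcal I})A\Pi+A(\mathrm{Id}-\Pi).\tag{3}$$
Applying Lemma 3.2 to $A\Pi$ with $X=\Pi$ gives (1).

Write $E=B-A$. Since $B\Pi$ has rank at most $r$,
$$\tau_r(B)\le\|E(\mathrm{Id}-\Pi)\|_F+\tau_r(A).\tag{4}$$
For $0<\beta<1$ and real $u,v$, Cauchy–Schwarz gives
$$\beta(u+v)^2\le u^2+\frac{\beta}{1-\beta}v^2.\tag{5}$$
Take $\beta=r/(k-r)$. Lemma 3.2, (4) and (5) give
$$r\lambda\le\|E(\mathrm{Id}-\Pi)\|_F^2+\frac r{k-2r}\tau_r(A)^2.$$
Substituting into (1) proves (2).

For Theorem 5.1, note that $\|B_\ell-A_\ell\|_F^2\le\Lambda_\ell^2\mathcal E_{\ell-1}$. Apply (2) conditionally on the earlier layers and iterate. ∎

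### B.3 Proof of Theorem 4.3

Write $\tau_\ell=\tau_r(A_\ell)$ and $\tau_0=0$. Condition on the layers before $\ell$, and drop the subscript from $A_\ell$, $B_\ell$ and $\Pi_\ell$. Let $E=B-A$. Let $Y$ be the error in the pre-activations, with rows weighted by $\sqrt{p_i}$, so that $\|Y\|_F^2\le\mathcal E_{\ell-1}$.

Each entry of $E$ is the corresponding entry of $Y$ times some $\sigma\in[a,1]$. Put $\kappa=(1-\theta)/\theta=(1+a)/(1-a)$. The convex function $\sigma^2+\kappa(1-\sigma)^2$ equals $1$ at both endpoints of $[a,1]$. Therefore
$$\|E\|_F^2+\kappa\|Y-E\|_F^2\le\mathcal E_{\ell-1}.\tag{6}$$

By (3) for layer $\ell-1$, we can write $Y=Y_1+Y_2$ with $\operatorname{rank}Y_1\le r$ and $\|Y_2\|_F\le\tau_{\ell-1}$. For $\ell=1$ we have $Y=0$. Comparing $B$ with $A\Pi+Y_1$ gives
$$\tau_{2r}(B)\le\|Y-E\|_F+\tau_{\ell-1}+\tau_\ell.\tag{7}$$

Suppose $\lambda>0$. For $z\ge0$, the AM–GM inequality $\frac1{1+z}+\theta(1+z)\ge2\sqrt\theta$ gives
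$$\frac z{1+z}\le\theta z+(1-\sqrt\theta)^2.$$
In the inequality $k-1\le\sum_i\mu_i/(\mu_i+\lambda)$, bound the first $r$ terms by $1$, the next $r$ by this estimate, and the rest by $\mu_i/\lambda$. We obtain
$$k-1\le r+(1-\sqrt\theta)^2r+\frac\theta\lambda\big(\tau_r(B)^2+\kappa\,\tau_{2r}(B)^2\big).$$
Equivalently,
$$r\lambda\le\beta\big(\tau_r(B)^2+\kappa\,\tau_{2r}(B)^2\big),\qquad\beta=\frac{\theta r}{\theta r+\Delta}<1.$$
This also holds when $\lambda=0$. Now use (4), (5) and (7), together with $\beta/(1-\beta)=\theta r/\Delta$ and $\theta(1+\kappa)=1$:
$$r\lambda\le\|E(\mathrm{Id}-\Pi)\|_F^2+\kappa\|Y-E\|_F^2+\frac r\Delta(\tau_{\ell-1}+\tau_\ell)^2.$$
By (1) and (6), the conditional expectation of $\mathcal E_\ell$ is at most
$$\mathcal E_{\ell-1}+\tau_\ell^2+\frac r\Delta(\tau_{\ell-1}+\tau_\ell)^2.$$
Summing over layers proves the bound. For the last claim, choose at each layer a set $\mathcal I_\ell$ whose error is at most its conditional mean. ∎

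### B.4 A block on which no subset does well

**Lemma B.1.** Fix $\alpha\ge0$, $w>0$ and $\epsilon>0$. Put
$$\chi=1+w+\frac\alpha{1+\alpha},\qquad\eta=w+\frac\alpha{(1+\alpha)^2}.$$
For all large $s$ there are $d\ge4s$ and $V,U\in\mathbb R^{d\times s}$, with $\operatorname{rank}V=s$ and $\|U\|_F^2\le s$, such that the following holds. Let $\Sigma=\frac{ws}d\mathrm{Id}+\alpha UU^\top$, and let $\Pi_V$ project onto the range of $V$. Every $P\in\mathbb R^{d\times d}$ with $PV=V$ and $k'$ nonzero columns satisfies
$$k'+\eta\operatorname{tr}(\Pi_VP\Sigma P^\top\Pi_V)\ge(\chi+\eta-\epsilon)s.$$

*Proof.* Fix a small $\delta>0$, a large integer $K\ge4$ and a large $t$. Let $d=Ks$ with $s\to\infty$, and let $G,G'$ be independent standard Gaussian $d\times s$ matrices. For $\mathcal I\subset[d]$, let $G_{\mathcal I},G'_{\mathcal I}$ consist of the rows in $\mathcal I$, and define
$$f_{\mathcal I}=\min_X\ \ t\|XG_{\mathcal I}-\mathrm{Id}\|_F^2+\alpha\|XG'_{\mathcal I}\|_F^2+ws\|X\|_F^2.$$

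*The mean.* We use the standard leave-one-out argument of random matrix theory. Let
$$M=\big(tG_{\mathcal I}G_{\mathcal I}^\top+\alpha G'_{\mathcal I}G_{\mathcal I}'^{\top}+ws\,\mathrm{Id}\big)^{-1},\qquad\psi=\operatorname{tr}M.$$
The minimizer is $X=tG_{\mathcal I}^\top M$. For the $i$-th column $z_i$ of $G_{\mathcal I}$, let $M_i$ be $M$ with the term $tz_iz_i^\top$ omitted, and put $\psi_i=z_i^\top M_iz_i$. Define $\psi_i'$ likewise from $G'_{\mathcal I}$. The Sherman–Morrison formula and $|\mathcal I|=\operatorname{tr}(MM^{-1})$ give
$$f_{\mathcal I}=\sum_{i=1}^s\frac t{1+t\psi_i},\qquad|\mathcal I|=ws\,\psi+\sum_{i=1}^s\frac{t\psi_i}{1+t\psi_i}+\sum_{i=1}^s\frac{\alpha\psi'_i}{1+\alpha\psi'_i}.$$

The matrix $M_i$ is independent of $z_i$ and has norm at most $1/(ws)$. Hence $\mathbb E(\psi_i-\operatorname{tr}M_i)^2\le2d/(ws)^2$ and $0\le\operatorname{tr}M_i-\psi\le1/(ws)$. So $\mathbb E|\psi_i-\psi|=O(s^{-1/2})$ uniformly in $\mathcal I$, and the same holds for $\psi_i'$. The summands above are Lipschitz on $[0,\infty)$, so
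$$\frac{|\mathcal I|+\eta\,\mathbb Ef_{\mathcal I}}s\ge\inf_{\psi\ge0}\Big[w\psi+\frac{\alpha\psi}{1+\alpha\psi}+\frac{t\psi+\eta t}{1+t\psi}\Big]-o(1).$$

Put $\nu=1/(\psi+1/t)$ and $F(\nu)=w/\nu+\alpha/(\alpha+\nu)$. The bracket is at least
$$1+F(\nu)+(\eta-1/t)\nu-(w+\alpha)/t.$$
The function $F$ is positive and convex with $F'(1)=-\eta$, so $F(\nu)+\eta\nu\ge F(1)+\eta$. Assume $t\ge2/\eta$. If $\nu\ge2(F(1)+\eta)/\eta$, then $(\eta-1/t)\nu\ge F(1)+\eta$ directly. Otherwise $\nu/t=O(1/t)$. Since $1+F(1)=\chi$, the infimum is at least $\chi+\eta-O(1/t)$, with a constant depending only on $w$ and $\alpha$.

*All subsets at once.* The minimizer satisfies $\|X\|_2^2\le t/(ws)$. Using the minimizer for one pair $(G,G')$ as a candidate for another shows that $\sqrt{f_{\mathcal I}}$ is $O(s^{-1/2})$-Lipschitz in $(G,G')$. Since $f_{\mathcal I}\le ts$, the function $f_{\mathcal I}$ is $O(1)$-Lipschitz. It therefore falls $\delta s$ below its mean with probability $e^{-\Omega(s^2)}$, and there are only $2^{Ks}$ subsets. With probability tending to one, we thus have
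$$|\mathcal I|+\eta f_{\mathcal I}\ge(\chi+\eta-\epsilon/2)s\quad\text{for all }\mathcal I,$$
and also $G^\top G\succeq(1-\delta)d\,\mathrm{Id}$ and $\|G'\|_F^2\le(1+\delta)ds$.

Fix such an outcome. Set $V=G$ and $U=G'/\sqrt{(1+\delta)d}$. Given $P$, let $\mathcal I$ index its nonzero columns, and put $X=(G^+P)_{:,\mathcal I}$. Then $XG_{\mathcal I}=\mathrm{Id}$ and $\Pi_VP=GG^+P$. Hence
$$\operatorname{tr}(\Pi_VP\Sigma P^\top\Pi_V)\ge\frac{1-\delta}{1+\delta}\,f_{\mathcal I},$$
which proves the lemma for small $\delta$. ∎

### B.5 Proof of Lemma 4.5

Take $\alpha=1/\sqrt\theta-1\in[0,1)$ and $w=\theta(1-\alpha)$. Then $\chi=2-2\sqrt\theta+2\theta=c^*$. Apply Lemma B.1 with $\epsilon=(c^*-c)/3$, taking $s$ so large that $c(s+5)\le(c^*-2\epsilon)s$. In particular $d>c(s+5)$. Let $\mathsf V$ and $\mathsf U$ be the ranges of $V$ and $U$.

Choose $i\in[d]$, $i'\in[s]$, an ordered pair $j\ne j'$ in $[q]$, and a sign, uniformly and independently. Set
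$$\zeta=\frac{4\theta}{q(1-\alpha)},\qquad Z=\frac{e_i\otimes\mathbf 1}{\sqrt q},\qquad R=\pm\sqrt{\zeta\alpha}\;Ue_{i'}\otimes e_{j'},\qquad H=\frac{2\theta}{\sqrt q}\,e_i\otimes e_j.$$
The vector $Y=Z+R$ is nonzero and lies in $[\mathsf U]$. It satisfies $\mathbb E\|Y\|^2\le1+\zeta\alpha$ and $D_jY=Z+R-H$. Averaging over the sign and subtracting $Z\in[\mathsf V]$ leaves $-H$, which proves the spanning claim.

Direct calculation gives
$$\mathbb E[R-H\mid i]=-\frac{2\theta}qZ,\qquad\mathbb E\,(R-H)(R-H)^\top=\frac\zeta{sq}\,\Sigma\otimes\mathrm{Id}.$$
Let $P$ be as in the lemma. Since $\Pi_0PZ=Z$,
$$\mathbb E\|\Pi_0PD_jY\|^2=1-\zeta(1-\alpha)+\mathbb E\|\Pi_0P(R-H)\|^2.$$

Each diagonal block $P_{ll}$ satisfies $P_{ll}V=V$. Together these blocks have at most $(\chi-2\epsilon)sq$ nonzero columns. Use $\Pi_0\succeq\Pi_V\otimes\mathrm{Id}$, drop the nonnegative contributions of the off-diagonal blocks, and sum Lemma B.1 over the blocks:
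$$\mathbb E\|\Pi_0P(R-H)\|^2\ge\frac\zeta{sq}\sum_{l=1}^q\operatorname{tr}(\Pi_VP_{ll}\Sigma P_{ll}^\top\Pi_V)\ge\zeta\Big(1+\frac\epsilon\eta\Big).$$
Thus
$$\mathbb E\|\Pi_0PD_jY\|^2\ge1+\zeta\alpha+\zeta\epsilon/\eta\ge\gamma\,\mathbb E\|Y\|^2,\qquad\gamma=1+\frac{\zeta\epsilon}{\eta(1+\zeta\alpha)}.$$
Finally, set $u=Y/\|Y\|$ and reweight the outcomes in proportion to $\|Y\|^2$. ∎

### B.6 Proof of Lemma 4.6

In a plane, let $H_\varphi$ be the half-plane of vectors with angles in $[\varphi,\varphi+\pi]$. Let $0<\delta<\pi/2$. Projecting a vector of $H_\varphi$ at angle $\varphi'$ onto $H_{\varphi+\delta}$ moves it to angle $\max(\varphi',\varphi+\delta)$. Its length is multiplied by at least $\cos\delta$.

Rotate the half-plane through a total angle $\Theta\in[\pi,3\pi]$ in $n$ equal steps. All of $H_\varphi$ lands on the ray at angle $\varphi+\Theta$, which can be any prescribed ray. Lengths are multiplied by at least $\cos^n(\Theta/n)$, which tends to $1$.

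Complete $v_0$ to an orthonormal basis $v_0,\dots,v_{N-1}$. First project onto $\{\langle y,v_0\rangle\ge0\}$, which preserves the component orthogonal to $v_0$. For $i=1,\dots,N-1$, apply the planar construction in $\operatorname{span}(v_0,v_i)$, ending on the ray through $v_0$. Then apply it in a plane containing $v_0$ and $v$, ending on the ray through $v$. Take $n$ large. ∎

### B.7 Proof of Theorem 4.4

**Step 1: parameters.** Take $s,d,\mathsf V,\mathsf U$ from Lemma 4.5. Let $r$ be so large that $q=\lfloor r/(s+4)\rfloor\ge2d+4$. Choose an $(s+1)$-dimensional subspace $\mathsf V'\subset\mathbb R^d$ containing $\mathsf V$ and $\mathbf 1$. Put $\mathcal V=[\mathsf V']$ and $N=\dim\mathcal V$. Then
$$N+d+2q+4\le r,\qquad cr\le c(s+5)q<dq.\tag{8}$$

Let $O,Q\in\mathbb R^{dq\times N}$ have orthonormal columns, with $\operatorname{range}O=\mathcal V$ and $\operatorname{range}Q\supset[\mathsf U]$. Choose a unit vector $v_0$ with $Ov_0\perp[\mathsf V]$. For every $z$, the component of $O^\top z$ orthogonal to $v_0$ then has norm at least $\|\Pi_0z\|$. Fix $\epsilon_1\in(0,1)$ with $\gamma_1=(1-\epsilon_1)^2\gamma>1$.

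Define
$$g(t)=\begin{cases}t,&t\ge0,\\ at,&-2\le t\le0,\\-2a,&t\le-2.\end{cases}$$
This function is nonnegative, has slopes in $[a,1]$, and is the ReLU when $a=0$.

**Step 2: an alphabet.** Inputs will encode words. Each letter $\omega$ has a *bias* $\beta_\omega\in\mathbb R^d\otimes\mathbf 1+\mathbf 1\otimes\mathbb R^q$ and an *offset* $o_\omega\in\mathbf 1\otimes\mathbb R^q$. There are four kinds of letter.

- A *test letter* is an outcome $\omega=(u,j)$ from Lemma 4.5. Its bias is $\mathbf 1\otimes(\mathbf 1-2e_j)$. Let $\Phi_\omega$ be the map of Lemma 4.6 for $v_0$, $v=Q^\top u$ and $\epsilon_1$.
- The *start letter* $\star$ has bias $\mathbf 1\otimes\mathbf 1$.
- The *anchors* have two families of biases. The first is $(\mathbf 1+v)\otimes\mathbf 1$ with $v\in\{0,e_1,\dots,e_d\}$. The second is $v\otimes\mathbf 1+\mathbf 1\otimes(5e_j-3\cdot\mathbf 1)$ with $j\in[q]$, where $v$ is $0$ or a member of a fixed orthonormal basis of $\mathsf V'$.
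- The *blank* has bias $-(R_0+2)\,\mathbf 1\otimes\mathbf 1$, where $R_0\ge1$ bounds $\|g(\beta_\omega)\|$ over the anchors.

Anchors have offset $0$, and every other letter has offset $g(\beta_\omega)$. Every $g(\beta_\omega)$ lies in $\mathcal V$. Differences of these vectors between anchors give all $e_i\otimes\mathbf 1$ and a basis of $\mathsf V'\otimes\mathbb R^q$, so they span $\mathcal V$.

Fix $J\ge0$. We use two kinds of word $\omega_0\cdots\omega_J$. A *test word* is $\star$ followed by test letters. An *anchor word* has one anchor, in any position, and blanks elsewhere.

**Step 3: the network.** The network consists of a first layer followed by $J$ stages. Each layer has *work* neurons and *control* neurons. Controls are ReLUs that read only the previous controls. Each layer passes on a *register* $y\in\mathbb R^N$. This is an affine function of its neurons, fused into the next layer's weights.

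The first layer and the last layer of each stage are *wide*. They are numbered $0,\dots,J$ and have $dq$ work neurons.

- Wide layer $0$ applies the ReLU to the input, whose work part is $g(\beta_{\omega_0})$.
- Wide layer $j\ge1$ has work activations $g(Qy+\beta_{\omega_j})$.
- In both cases the outgoing register is $O^\top(\text{work}-o_{\omega_j})$.

All other layers are *narrow*. A narrow layer has $N$ work neurons computing $\operatorname{ReLU}(Fy+b)$, with $F$ orthogonal, and it passes on $F^\top(\text{work}-b)$. Suppose $\|y\|\le R_0$. If $b=R_0\mathbf 1$, the register is unchanged. If instead the first entry of $b$ is $0$, the register is projected onto $\{(Fy)_1\ge0\}$.

Stage $j$ contains one narrow layer for each projection in each $\Phi_\omega$, in order. The first entry of $b$ is set to $0$ exactly when $\omega_j=\omega$. So the stage applies $\Phi_{\omega_j}$ to the register if $\omega_j$ is a test letter, and otherwise leaves it unchanged, before its wide layer.

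The controls supply $b$, $\beta_{\omega_j}$ and $o_{\omega_j}$ as follows. Number the letters $0,\dots,n_0-1$, and encode the remainder of the word as
$$\xi_j=\sum_{i>j}\omega_i(2n_0)^{j-i}\in[0,1/2].$$
The controls of wide layer $j$ hold only $o_{\omega_j}$ and $\xi_j$. For $j=0$ these are part of the input.

We have $2n_0\xi_{j-1}=\omega_j+\xi_j$. Hence $\xi_j$, and any function of $\omega_j$, agrees with a continuous piecewise linear function of $\xi_{j-1}$ with at most $2n_0$ breakpoints. Such a function can be accumulated one ReLU term per layer, with constants added to keep stored values nonnegative. We insert narrow layers with $b=R_0\mathbf 1$ to allow time for this, and we hold each value until it has been used.

The controls must store $\xi_{j-1}$, $\xi_j$, one ReLU term, the first entry of $b$, the bias and the offset. So $d+2q+4$ controls suffice. The number $L_0$ of layers in a stage does not depend on $J$.

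Finally, in each layer keep a maximal set of controls that are linearly independent as functions on the words, and absorb the others into the outgoing weights. Call this network $\mathcal N$.

**Step 4: the data.** The *clean* inputs are the encodings of all test words and anchor words. On a test word the register is always $0$. On an anchor word it is $0$ except in the stage after the anchor, and the next blank resets it.

The words with an anchor in position $j$ have identical controls in wide layer $j$ and in the narrow layers of stage $j+1$. Differences of their work activations span $\mathcal V$ in the former and $\mathbb R^N$ in the latter. The controls are linearly independent, so:

> **(S)** In a narrow layer, the clean activations span the whole space. In a wide layer, they span exactly the direct sum of $\mathcal V$ and the control coordinates.

A *noisy* input is a test word with $\delta z$ added to its work part. Here $z$ belongs to a fixed orthonormal basis of $\mathcal V^\perp$, and $\delta\in(0,1]$ is chosen below. Let $\nu$ be the law in which $z$ is uniform and $\omega_1,\dots,\omega_J$ are independent with the law of Lemma 4.5. Let $\nu_{\min}$ be its smallest atom.

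The data distribution gives total mass $1-p$ uniformly to the clean inputs and mass $p\nu$ to the noisy ones. Since $O^\top z=0$, a noisy input has the same activations as its clean version from the second layer on. By (8) and (S),
$$0<\tau_r(A_1)^2\le p\delta^2,\qquad\tau_r(A_\ell)=0\quad(\ell\ge2).\tag{9}$$
The first quantity is positive because the work activations of layer $1$ span $\mathbb R^{dq}$ and $dq>r$.

**Step 5: normalization.** Let $L=1+JL_0$. Multiply the controls of layer $\ell$ by $p^{-(L+1-\ell)}$, and scale the input controls like those of layer $1$. Work-to-work weights have norm at most $1$, and there are no work-to-control weights. All other weights after the first layer are now $O(p)$. So each weight matrix has norm at most some $\Lambda=1+O(p)$ with $\Lambda\ge1$.

Next divide layer $\ell$ by $\Lambda^{\ell-1}$, rescaling the breakpoint of $g$ accordingly. The result $\mathcal N_p$ has type $a$, is a ReLU network when $a=0$, and still satisfies (9).

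These rescalings are diagonal, so prunings of $\mathcal N_p$ correspond to prunings of $\mathcal N$ of the same width. For small $p$, the squared error of $\mathcal N_p$ at any input and layer is at least
$$\tfrac12\big(\|\text{work error in }\mathcal N\|^2+p^{-2}\|\text{control error in }\mathcal N\|^2\big).$$

**Step 6: every pruning fails.** Put
$$\Gamma=\frac{\gamma_1^J}{3dq^2},\qquad\delta=\min\Big(1,\sqrt{\nu_{\min}/(2\Gamma)}\Big).$$
Suppose that, along a sequence $p\to0$, the network $\mathcal N_p$ has a pruning of width at most $cr$ with $\max_\ell\mathcal E_\ell<\Gamma p\delta^2$. View these as prunings of the fixed network $\mathcal N$. Then, in every layer:

- all errors on clean inputs, and all control errors, tend to $0$;
- the work errors on noisy inputs have mean square at most $2\Gamma\delta^2$ under $\nu$, so each has norm at most $1$.

We show, one layer at a time, that the matrices $P_\ell$ converge along a subsequence, and we compute the errors in the limit. If the earlier matrices converge, so do the vectors $\hat h_\ell(x)$. If their limits span $\mathbb R^{m_\ell}$, then $P_\ell$ is bounded, because the vectors $P_\ell\hat h_\ell(x)=\tilde h_\ell(x)$ are bounded. A subsequential limit of $P_\ell$ has at most $cr$ nonzero columns and fixes all clean activations.

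By (S), the limit in a narrow layer is the identity. In a wide layer, once the spanning condition is checked, the work-to-work block $P$ of the limit fixes $\mathcal V$ pointwise. Let $\varepsilon_j$ be the limiting work error of wide layer $j$ on a noisy input.

*Wide layer 0.* The clean activations and the vectors $z$ span the whole space, and $\varepsilon_0=\delta(Pz-z)$. By (8), $Pe=0$ for some coordinate vector $e$. Let $\Pi^\perp$ project onto $\mathcal V^\perp$. Then $\Pi_0P\Pi^\perp e=-\Pi_0e$. Also $\|\Pi_0e\|^2\ge1/q$, because $[\mathsf V]\supset\mathbb R^d\otimes\mathbf 1$. Since $\Pi_0z=0$,
$$\mathbb E_\nu\|\Pi_0\varepsilon_0\|^2\ge\frac{\delta^2}{dq}\|\Pi_0P\Pi^\perp\|_F^2\ge\frac{\delta^2}{dq^2}.$$

*Stage $j\ge1$.* Assume that $\varepsilon_{j-1}$ depends only on $z,\omega_1,\dots,\omega_{j-1}$ and that $\Pi_0\varepsilon_{j-1}$ is not identically zero. In the limit the controls are exact, and the register entering the stage is $O^\top\varepsilon_{j-1}$, which has norm at most $1$.

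Write $\omega_j=(u,l)$. The narrow layers turn the register into $tQ^\top u$, where
$$(1-\epsilon_1)\|\Pi_0\varepsilon_{j-1}\|\le t\le1.$$
The bias is $-1$ on block $l$ and $+1$ elsewhere, so
$$g(\beta_{\omega_j}+tu)-g(\beta_{\omega_j})=t\,D_lu.$$
Every test letter occurs with some $t>0$. The spanning condition therefore follows from (S) and part 1 of Lemma 4.5.

Thus $\varepsilon_j=t\,PD_lu$, which depends only on $z,\omega_1,\dots,\omega_j$. Since $\omega_j$ is independent of $\varepsilon_{j-1}$, part 2 of Lemma 4.5 and (8) give
$$\mathbb E_\nu\|\Pi_0\varepsilon_j\|^2\ge\gamma_1\,\mathbb E_\nu\|\Pi_0\varepsilon_{j-1}\|^2.$$

By induction, $\mathbb E_\nu\|\varepsilon_J\|^2\ge\gamma_1^J\delta^2/(dq^2)=3\Gamma\delta^2$. This contradicts the bound $2\Gamma\delta^2$. So for all small $p$, every pruning of $\mathcal N_p$ of width at most $cr$ satisfies
$$\max_\ell\mathcal E_\ell\ge\Gamma p\delta^2\ge\Gamma\sum_\ell\tau_r(A_\ell)^2.$$

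For an arbitrary depth $L$, take $J=\lfloor(L-1)/L_0\rfloor\ge L/L_0-1$ and append layers with zero weights. The theorem follows with $\rho=\gamma_1^{1/L_0}$ and $c_0=1/(3\gamma_1dq^2)$. ∎
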